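# Analytic underlying paths single out two scale-invariant extensions of the LP search direction to semidefinite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The off-central paths of an interior point method are the integral curves of its affine scaling direction. Sim and Zhao showed by an example that, for the monotone semidefinite linear complementarity problem, these paths need not be analytic at $\mu=0$. We determine which directions are free of this defect, among all continuous, scale-invariant directions that are given by a data-independent, positive definite linear equation and reduce to the linear programming direction on diagonal matrices. In this class the HKM, NT and dual HKM directions correspond to the harmonic, geometric and arithmetic means of pairs of eigenvalues of $XY$.

For each matrix order $n\ge2$, exactly two directions in the class have all their paths analytic at $\mu=0$ on all strictly feasible problems with a strictly complementary solution. They correspond to the minimum and the maximum, and their paths are Chua's Cholesky weighted paths. They are the only directions in the class whose paths are always semialgebraic. They are also the only ones for which an affine scaling algorithm without centering, defined here, always converges superlinearly on these problems from interior feasible points where $XY$ has distinct eigenvalues. Its Q-order is then at least two. For the three classical directions, almost every path has unbounded derivative on every such problem whose strictly complementary solution has $X^*\ne0$ and $Y^*\ne0$.

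## 1 Introduction

### 1.1 What do underlying paths say about a search direction?

For a monotone linear complementarity problem (LCP) with a strictly complementary solution, the weighted paths are analytic at $\mu=0$ [20]. An interior point method (IPM) can then converge superlinearly without any centering [12].

For the semidefinite LCP (SDLCP), which includes semidefinite programming (SDP), there are many search directions, and they behave differently. Under strict complementarity the central path of an SDP is analytic at $\mu=0$ [6], and so are the weighted paths of the AHO direction [1,16]. Predictor-corrector methods with that direction converge fast without shrinking their neighborhood [8,9]; see [11] for recent higher order methods. The AHO direction, however, is not scale invariant and is not defined at every interior point. The HKM and NT directions have both properties, but the classical superlinear convergence theorems for them assume or enforce additional centrality [7,10,15].

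Sim and Zhao [18] proposed to study this difference through the integral curves of the direction field. On one $2\times2$ SDP they showed that the dual HKM paths have unbounded derivatives, apart from an exceptional family of analytic paths. They asked whether, on general problems, an IPM can follow analytic paths and converge superlinearly without shrinking its neighborhood. The asymptotic behavior of HKM and NT paths was studied further in [17,19].

These papers fix a direction and examine its paths. We prescribe the behavior of the paths and find all directions that produce it.

### 1.2 Which directions are compared?

We follow the axiomatic approach of Todd [21] and Tunçel [22]. A direction is given by a linear equation in $(\Delta X,\Delta Y)$ that depends continuously on the current point and does not involve the problem data. We require three things:

- a positivity condition that makes the direction well defined on every monotone problem;
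- invariance under scaling of the variables;
- agreement with the linear programming (LP) direction on diagonal matrices.

We call such a direction *invariant* (Definition 2.1). It need not come from a symmetrization of $XY=0$, and it need not be differentiable.

An invariant direction is described by one coefficient $m_{ij}$ for each pair of eigenvalues $\lambda_i,\lambda_j$ of $XY$. The choices $m_{ij}=\min(\lambda_i,\lambda_j)$ and $m_{ij}=\max(\lambda_i,\lambda_j)$ give the *min direction* and the *max direction*.

### 1.3 Main results

All problems are monotone and have an interior feasible point. For an invariant direction on matrices of order $n\ge2$, we prove that the following are equivalent (Theorems 3.1, 4.1 and 4.2).

1. It is the min or the max direction.
2. Every path of every problem is semialgebraic.
3. Every path of every problem with a strictly complementary solution is analytic at $\mu=0$.
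4. On two fixed nondegenerate SDPs, every path is analytic at $\mu=0$ in some root of $\mu$.
5. Algorithm 4.1, which takes only affine scaling steps, converges superlinearly on every problem with a strictly complementary solution. This holds from every interior feasible point where $XY$ has distinct eigenvalues, and for every admissible choice of tolerances.

For the min and max directions, under the conditions of item 5, the gap converges with Q-order at least two. The iterates converge, and their distance to the solution set is of the order of the gap.

We also show that the example of [18] is typical. Take any problem with a strictly complementary solution such that $X^*\ne0$ and $Y^*\ne0$. Then almost every HKM, NT or dual HKM path has unbounded derivative (Theorem 3.2). Thus the starting points of analytic paths form a null set for these directions. With the min or max direction, the behavior sought in [18] occurs from almost every starting point.

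The two surviving families of paths are known. For SDP they are the Cholesky weighted paths with ordered weights of Chua [3], related to a map studied by Monteiro and Zanjácomo [13]. Chua proved their analyticity under strict complementarity [5] and used Cholesky directions in polynomial target-following methods [4]. The implication from 1 to 3 for SDP is therefore his, and we include a short proof for SDLCP. The new results are the uniqueness of these two directions, the convergence theorem and its converse, and Theorem 3.2.

### 1.4 Notations and common definitions

$S^n$ is the space of real symmetric $n\times n$ matrices, $\tilde n=n(n+1)/2$, and $X\bullet Y=\mathrm{Tr}(XY)$. Norms are Euclidean or Frobenius unless indicated.

A pair $z=(X,Y)$ is *interior* if $X,Y\succ0$. In that case $\lambda(z)$ lists the eigenvalues of $XY$ in nonincreasing order, and $z$ is *simple* if they are distinct. We put $\mathcal C=\{w\in\Re^n:w_1>\dots>w_n>0\}$ and use the convention $w_{n+1}=0$.

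We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. The letters $c,C$ denote positive constants whose values may change. By Puiseux's theorem, a bounded semialgebraic function on $(0,1]$ is analytic in $\mu^{1/N}$ at $\mu=0$ for some integer $N\ge1$.

## 2 Definition and basic properties of invariant directions

Let $n\ge2$, and let $A,B:S^n\to\Re^{\tilde n}$ be linear. The SDLCP is

$$XY=0,\qquad A(X)+B(Y)=q,\qquad X,Y\succeq0. \tag{1}$$

Put $\mathcal M=\{(X,Y):A(X)+B(Y)=0\}$. Every problem in this paper satisfies the following.

**Assumption 2.1** (a) $\mathcal M$ is monotone, that is, $X\bullet Y\ge0$ on $\mathcal M$. (b) There is an interior feasible point.

A solution is *strictly complementary* if $X^*+Y^*\succ0$. By monotonicity, any two feasible pairs satisfy

$$X\bullet \bar Y+\bar X\bullet Y\le X\bullet Y+\bar X\bullet \bar Y. \tag{2}$$

Taking $(\bar X,\bar Y)$ interior shows that feasible points with bounded gap $X\bullet Y$ are bounded. Consequently, the interior feasible points whose eigenvalues $\lambda_i(z)$ lie in a given compact subinterval of $(0,\infty)$ form a compact set.

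Call a linear operator $\mathcal H$ on $S^n$ positive definite if $V\bullet\mathcal HV>0$ for $V\ne0$. The map $(X,Y)\mapsto X+\mathcal HY$ is then injective on any monotone subspace. Hence $\dim\mathcal M=\tilde n$, and this map is a bijection from $\mathcal M$ to $S^n$.

A *scaling* is a map $(X,Y)\mapsto(GXG^T,\,sG^{-T}YG^{-1})$ with $G$ invertible and $s>0$.

**Definition 2.1** An *invariant direction* assigns, continuously, a positive definite operator $\mathcal H_z$ and a matrix $\mathcal R_z\in S^n$ to each interior pair $z$, so that the equation

$$\Delta X+\mathcal H_z\Delta Y=-\mathcal R_z \tag{3}$$

has the following properties.

(a) For every scaling $g$, the pair $\Delta z$ solves (3) at $z$ if and only if $g\Delta z$ solves (3) at $gz$.

(b) For diagonal $X,Y,\Delta X,\Delta Y$, equation (3) is equivalent to $Y\Delta X+X\Delta Y=-XY$.

Let $\Delta(z)$ be the unique solution of (3) in $\mathcal M$. As in [18], an *off-central path*, or simply a *path*, is an interior feasible solution of

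$$\mu z'(\mu)=-\Delta(z(\mu)),\qquad 0<\mu\le1. \tag{4}$$

Its starting point is $z(1)$. Scalings carry problems to problems and paths to paths.

A *frame* of $z$ is a matrix $G$ such that $G^TYG=I$ and $G^{-1}XG^{-T}=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. The frames are the matrices $Y^{-1/2}Q$, where $Q$ is orthogonal and diagonalizes $Y^{1/2}XY^{1/2}$. Working *in the frame* means applying the scaling $(U,V)\mapsto(G^{-1}UG^{-T},G^TVG)$. The frame is *ordered* if $\lambda_1\ge\dots\ge\lambda_n$.

**Lemma 2.1** *For an invariant direction, equation (3) reads in any frame*

$$\Delta X_{ij}+m_{ij}(\lambda)\Delta Y_{ij}=-\Lambda_{ij}. \tag{5}$$

*The functions $m_{ij}=m_{ji}$ are positive, continuous and homogeneous of degree one, and $m_{ii}=\lambda_i$. If $\lambda_i=\lambda_j$ and $k\ne i,j$, then $m_{ik}=m_{jk}$. In particular, $\mathcal H_z$ is self-adjoint and $\mathcal R_z=\mathcal H_zY=X$.*

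*Proof* Conjugation by a diagonal sign matrix fixes $z=(\Lambda,I)$. By (a), it fixes $\mathcal R_z$ and commutes with $\mathcal H_z$. The joint eigenspaces of these conjugations are the space of diagonal matrices and the lines belonging to the off-diagonal positions $\{i,j\}$. Hence $\mathcal R_z$ is diagonal, and $\mathcal H_z$ preserves each of these spaces. Property (b) determines the diagonal part, which gives (5). Applying (a) to $(X,Y)\mapsto(sX,Y)$ gives homogeneity, and applying it to the transposition of $i$ and $j$ gives $m_{ik}=m_{jk}$. □

For $\lambda_i\ne\lambda_j$, define $\theta_{ij}(\lambda)$ by

$$m_{ij}=\theta_{ij}\lambda_i+(1-\theta_{ij})\lambda_j. \tag{6}$$

Interchanging the roles of $X$ and $Y$ gives the *dual* direction. Since $\Lambda^{-1/2}$ is a frame of $(I,\Lambda)$, its coefficients are

$$m_{ij}^\vee=\lambda_i\lambda_j/m_{ij}. \tag{7}$$

*Remark 2.1* The directions in [18] set the symmetric part of $P(X\Delta Y+\Delta XY+XY)P^{-1}$ to zero, where $PXYP^{-1}$ is symmetric. This is the *commutative class*. At a simple point $G^TP^TPG$ is diagonal, say with entries $g_i>0$, and the equation takes the form (5) with

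$$m_{ij}=\frac{g_i\lambda_i+g_j\lambda_j}{g_i+g_j}.$$

The HKM, NT and dual HKM directions have $g_i=\lambda_i^{-1}$, $\lambda_i^{-1/2}$ and $1$. They give the harmonic, geometric and arithmetic means, respectively.

**Definition 2.2** The *min direction* is given by (5) with $m_{ij}=\min(\lambda_i,\lambda_j)$. The *max direction* is its dual, with $m_{ij}=\max(\lambda_i,\lambda_j)$.

To see that this does not depend on the frame, put $W=Y^{1/2}XY^{1/2}$ and $V=Y^{-1/2}\Delta YY^{-1/2}$. Let $\mathrm{ad}_W$ be the self-adjoint operator $U\mapsto WU-UW$ on $\Re^{n\times n}$. The equation of the min direction is

$$Y^{1/2}\Delta XY^{1/2}+\tfrac12(WV+VW)-\tfrac12|\mathrm{ad}_W|V=-W.$$

The absolute value of self-adjoint operators is Lipschitz in the Frobenius norm [2, Sect. VII.5]. So both directions are invariant and locally Lipschitz.

For $w\in\Re^n$ and $Y\succ0$, put

$$\Phi_w(Y)=\sum_{k=1}^n(w_k-w_{k+1})\begin{pmatrix}Y_{[k]}^{-1}&0\\0&0\end{pmatrix},$$

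where $Y_{[k]}$ is the leading $k\times k$ block. For every invertible upper triangular $R$,

$$\Phi_w(R^TYR)=R^{-1}\Phi_w(Y)R^{-T},\qquad \Phi_w(I)=\mathrm{diag}(w),\qquad (\Phi_w'(I)V)_{ij}=-w_{\max(i,j)}V_{ij}. \tag{8}$$

The equation $X=\mu\Phi_w(Y)$ defines the Cholesky weighted centers of [3].

**Theorem 2.1** *For the min and max directions, each interior feasible point starts exactly one path. This path is semialgebraic and converges to a solution of (1). For the min direction it satisfies $X(\mu)=\mu\Phi_w(Y(\mu))$ in an ordered frame of $z(1)$, where $w=\lambda(z(1))$.*

*Proof* By duality it suffices to treat the min direction. Suppose $X=\mu\Phi_w(Y)$, and write $Y=R^TR$ with $R$ upper triangular. By (8), $R^{-1}$ is an ordered frame of $z$, $\lambda(z)=\mu w$, and $\mathcal H_z=-\mu\Phi_w'(Y)$.

The linearization of $X-\mu\Phi_w(Y)$ is therefore bijective on $\mathcal M$. So the set of $\mu\in(0,1]$ for which the equation has an interior feasible solution is open. It is closed by the compactness noted after (2), and it contains $1$. Hence it is $(0,1]$.

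The map $-\Phi_w$ is the gradient of the strictly convex function $-\sum_k(w_k-w_{k+1})\log\det Y_{[k]}$. Together with monotonicity, this makes the solution $z(\mu)$ unique. It is thus smooth and semialgebraic, and differentiation shows that it solves (4). There is no other solution of (4) with the same starting point, because $\Delta$ is locally Lipschitz.

Finally, $z(\mu)$ is bounded and semialgebraic, so it converges. The limit is feasible and has zero gap. □

## 3 Limiting behavior of off-central paths

We begin with an SDP on which certain paths of every invariant direction can be computed:

$$(\mathcal T)\qquad \min\ X_{22}+\dots+X_{nn}\quad\text{subject to}\quad X_{11}=1,\ X\succeq0.$$

Its dual slack matrices are $Y=\mathrm{diag}(y,1,\dots,1)$. Let $(\mathcal T^\vee)$ be the same primal-dual pair with $X$ and $Y$ interchanged. Each has a unique solution, which is strictly complementary and nondegenerate. A dot will denote $\mu\,d/d\mu$.

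**Proposition 3.1** *Fix an invariant direction, $w\in\mathcal C$, indices $i<j$ and a constant $\kappa\ne0$. Put $\theta=\theta_{ij}(w)$. For $y>0$ define*

$$\zeta=\kappa y^{\theta-1/2},\qquad \mu=\frac{y(1+\zeta^2)}{w_i+w_j\zeta^2}. \tag{9}$$

*Let $Q$ rotate the first two coordinates by the angle $\varphi=\arctan\zeta$. Let $\Lambda=\mu\,\mathrm{diag}(w_i,w_j,\dots)$, with the other entries of $w$ in any fixed order. Then*

$$Y=\mathrm{diag}(y,1,\dots,1),\qquad X=Y^{-1/2}Q\Lambda Q^TY^{-1/2}$$

*is a path of $(\mathcal T)$. With $x=X_{12}$, the quantities $\beta=\dot y/y$ and $\gamma=\dot x/x$ satisfy*

$$\frac1\beta=1+\frac{(2\theta-1)(w_i-w_j)\zeta^2}{(1+\zeta^2)(w_i+w_j\zeta^2)},\qquad \frac\gamma\beta=\frac12+\Big(\theta-\frac12\Big)\frac{w_i-w_j\zeta^2}{w_i+w_j\zeta^2}. \tag{10}$$

*Proof* By (9), $X_{11}=1$ and $x=\sqrt y\,(w_i-w_j)\zeta/(w_i+w_j\zeta^2)$. The two right-hand sides in (10) are $d\log\mu/d\log y$ and $d\log|x|/d\log y$.

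Positivity of $m_{ij}$ means that $(2\theta-1)(w_i-w_j)>-(w_i+w_j)$. Also $(1+\zeta^2)(w_i+w_j\zeta^2)>(w_i+w_j)\zeta^2$. Hence $d\mu/dy>0$. Since $\mu\asymp y$, we can use $\mu\in(0,\infty)$ as the parameter.

Let $v=(\cos\varphi,-\sin\varphi,0,\dots,0)^T$. In the frame $Y^{-1/2}Q$ we have

$$\dot Y=\beta vv^T,\qquad \dot X=\Lambda+(Q^T\dot Q\Lambda-\Lambda Q^T\dot Q)-\tfrac\beta2(vv^T\Lambda+\Lambda vv^T).$$

So $-\dot z$ satisfies every equation in (5) except possibly the one in position $(1,2)$. That equation reduces to $\dot\varphi=(\theta-\frac12)\beta\sin\varphi\cos\varphi$, which follows from (9). □

To treat general problems we use the block rescaling by $\sqrt\mu$ familiar from [16,18,19]. Let $z^*$ be a strictly complementary solution. After a scaling, the range of $X^*$ is spanned by the coordinate vectors indexed by a set $\mathcal B$. Let $\mathcal N$ be its complement, and let $E$ be the diagonal projector onto the coordinates in $\mathcal N$. Write $z=z^{(0)}+z^{(1)}+z^{(2)}$, where

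- $z^{(0)}$ retains the blocks $X_{\mathcal{BB}}$ and $Y_{\mathcal{NN}}$;
- $z^{(1)}$ retains the off-diagonal blocks of $X$ and $Y$;
- $z^{(2)}$ retains the blocks $X_{\mathcal{NN}}$ and $Y_{\mathcal{BB}}$.

For real $t\ne0$, put $T=I-E+t^{-1}E$ and

$$\Sigma_tz=z^{(0)}+t^{-1}z^{(1)}+t^{-2}z^{(2)}=(TXT,\ t^{-2}T^{-1}YT^{-1}).$$

This is a scaling. It fixes $z^*$ and divides $\lambda(z)$ by $t^2$. Put $\mathcal M_t=\Sigma_t\mathcal M$.

**Lemma 3.1** (a) *There is a monotone subspace $\mathcal M_0=\mathcal M^0\oplus\mathcal M^1\oplus\mathcal M^2$ of dimension $\tilde n$, with $v=v^{(l)}$ for $v\in\mathcal M^l$. There are isomorphisms $L_t:\mathcal M_0\to\mathcal M_t$, polynomial in $t$, with $L_0=I$ and $\Sigma_{-1}L_t=L_{-t}\Sigma_{-1}$. Moreover $\dim\mathcal M^1=|\mathcal B||\mathcal N|$, and the map $z\mapsto z^{(1)}+z^{(2)}$ has rank $\dim\mathcal M^1+\dim\mathcal M^2$ on $\mathcal M$.*

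(b) *Let $z$ be interior and feasible, let $0<|t|\le1$, and let the entries of $\lambda(z)/t^2$ lie in a fixed compact subinterval of $(0,\infty)$. Then $\Sigma_tz$ lies in a fixed compact set of interior pairs. Every solution of (1) has $z^{(1)}=z^{(2)}=0$.*

*Proof* (a) Choose a basis of $\{z\in\mathcal M:z^{(1)}=z^{(2)}=0\}$. Extend it to a basis of $\{z\in\mathcal M:z^{(2)}=0\}$, and then to one of $\mathcal M$. Assign the levels $l=0,1,2$ to the vectors chosen at these three stages.

The leading parts $b^{(l)}$ of the basis vectors $b$ are linearly independent. Let $\mathcal M^l$ be the span of those of level $l$, and put $L_tb^{(l)}=t^l\Sigma_tb$. The claims about $L_t$ and the rank follow from the construction. Monotonicity of $\mathcal M_t$ passes to the limit $t=0$.

The bijection $(X,Y)\mapsto X+Y$ from $\mathcal M_0$ to $S^n$ sends $\mathcal M^1$ into the off-diagonal blocks and $\mathcal M^0\oplus\mathcal M^2$ into the diagonal blocks. This gives $\dim\mathcal M^1$.

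(b) By (2), $X\bullet Y^*+X^*\bullet Y\le X\bullet Y$ for every feasible $z$. Hence $z^{(2)}=O(X\bullet Y)$. When the gap is bounded, so is $z^{(0)}$, and semidefiniteness gives $z^{(1)}=O(\sqrt{X\bullet Y})$. This proves the last claim and shows that $\Sigma_tz$ is bounded. The product of the determinants of its two components is bounded away from zero. □

**Theorem 3.1** *For an invariant direction on $S^n$, $n\ge2$, the following are equivalent.*

(a) *It is the min or the max direction.*

(b) *Every path of every problem is semialgebraic.*

(c) *Every path of every problem with a strictly complementary solution extends analytically to $\mu=0$.*

(d) *Every path of $(\mathcal T)$ and $(\mathcal T^\vee)$ is analytic in $\mu^{1/N}$ at $\mu=0$, for some $N$ that may depend on the path.*

*Proof* Theorem 2.1 gives (a) ⇒ (b). By (5), the gap along any path is proportional to $\mu$, so paths are bounded. Hence (b) ⇒ (d) by Puiseux's theorem. Clearly (c) ⇒ (d).

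(a) ⇒ (c). By duality, take the min direction and the coordinates of Theorem 2.1. The range of $X^*$ has a basis whose vectors have their last nonzero entries in distinct positions. Complete it to the columns of an invertible upper triangular matrix. The corresponding scaling makes the range a coordinate subspace and, by (8), preserves the equation $X=\mu\Phi_w(Y)$.

By (8) again, for $0<|t|\le1$ the point $\Sigma_tz(t^2)$ is the unique interior solution of

$$X=\Phi_w(Y),\qquad (X,Y)=z^*+L_tv,\quad v\in\mathcal M_0.$$

By Lemma 3.1(b), these points have an interior accumulation point as $t\to0$. It solves the system for $t=0$. The linearization there is bijective, since $\mathcal M_0$ is monotone of dimension $\tilde n$.

The analytic implicit function theorem and uniqueness now show that $\Sigma_tz(t^2)$ extends analytically through $t=0$. Since $\Sigma_t^{-1}$ is polynomial in $t$, so does $z(t^2)$. This function is even in $t$, and is therefore analytic in $\mu=t^2$.

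(d) ⇒ (a). Take a path from Proposition 3.1. By (9),

$$\frac{w_i\mu-y}{y-w_j\mu}=\zeta^2\asymp\mu^{2\theta-1}.$$

Under (d), the left side is a quotient of nonzero convergent power series in $\mu^{1/N}$. Hence $\theta$ is rational. The continuous function $\theta_{ij}$ thus takes only rational values on the connected set $\mathcal C$, so it is constant.

The paths of $(\mathcal T^\vee)$ are those of the dual direction on $(\mathcal T)$, with $X$ and $Y$ interchanged. So the dual quantity $\theta_{ij}^\vee$ is constant too. By (7),

$$\big(\theta_{ij}w_i+(1-\theta_{ij})w_j\big)\big(\theta_{ij}^\vee w_i+(1-\theta_{ij}^\vee)w_j\big)=w_iw_j\qquad(w\in\mathcal C).$$

Comparing the coefficients of $w_i^2$ and $w_j^2$ gives $\theta_{ij}\theta_{ij}^\vee=(1-\theta_{ij})(1-\theta_{ij}^\vee)=0$. Therefore

$$\theta_{ij}(w)\in\{0,1\}\qquad\text{for all } i<j,\ w\in\mathcal C. \tag{11}$$

It remains to show that (11) implies (a). By continuity each $\theta_{ij}$ is constant on $\mathcal C$, and (6) holds with these constants for all positive nonincreasing vectors. Apply Lemma 2.1 at a vector whose only coincidence is $w_i=w_{i+1}$. It gives $\theta_{ij}=\theta_{i+1,j}$ for $j>i+1$. In the same way, $\theta_{ij}=\theta_{i,j+1}$ for $i<j<n$.

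So all $\theta_{ij}$ with $i<j$ equal $\theta_{1n}$. The value $0$ gives the min direction and the value $1$ gives the max direction. □

**Corollary 3.1** *Suppose an invariant direction is differentiable, or equals its dual, or belongs to the commutative class. Then some path of $(\mathcal T)$ or $(\mathcal T^\vee)$ is not analytic at $\mu=0$ in any root of $\mu$.*

*Proof* The min and max directions are not differentiable at $\lambda_1=\lambda_2$. They are distinct and dual to each other. By Remark 2.1, neither is in the commutative class. □

We next describe a direction field near the solution set. Assume that the $m_{ij}$ are $C^1$ at vectors with distinct entries, and keep the notation of Lemma 3.1. Put

$$\mathcal Z=\{(z,t):z\in z^*+\mathcal M_t\text{ is interior and simple}\},\qquad e=\|z^{(1)}\|+|t|,$$

and let $\mathcal Z_0$ be the subset where $e=0$. Let $D(z,t)=(D_X,D_Y)$ be the solution of (3) in $\mathcal M_t$. Scale invariance gives

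$$D(\Sigma_tz,t)=\Sigma_t\Delta(z)\quad(t\neq0),\qquad D(\Sigma_{-1}z,-t)=\Sigma_{-1}D(z,t). \tag{12}$$

The formula $z=z^*+L_tv$ identifies $\mathcal Z$ with an open subset of $\mathcal M_0\times\Re$. Near a simple point, frames can be chosen smoothly. Hence $D$ is $C^1$ on $\mathcal Z$, and it is smooth for the min direction.

We call $(v^{(1)},t)$ the *odd coordinates*. The involution $(z,t)\mapsto(\Sigma_{-1}z,-t)$ reverses their signs and fixes the other coordinates. On compact sets their norm is comparable to $e$, because $z^{(1)}=v^{(1)}+O(t)$.

**Lemma 3.2** *At a point of $\mathcal Z_0$ we have $D=-z^{(2)}$. Let $(U,V)$ and $(U',V')$ be the derivatives of $z$ and $D$ at this point along a direction in the odd coordinates. Their diagonal blocks vanish, and in a block diagonal frame*

$$U'_{ij}+m_{ij}V'_{ij}=-\theta_{ij}(U_{ij}+\lambda_iV_{ij})\qquad(i\in\mathcal B,\ j\in\mathcal N). \tag{13}$$

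*Proof* In such a frame, $-z^{(2)}=(-\Lambda E,\,E-I)$. This pair lies in $\mathcal M_0$ and solves (5), so it equals $D$. The diagonal blocks of the derivatives vanish by symmetry under the involution.

Since $\lambda_i\ne\lambda_j$, there is a matrix $K$ with zero diagonal blocks such that $U=K\Lambda+\Lambda K^T$ and $V=-K-K^T$. Thus the frame moves with derivative $K$, and the eigenvalues are stationary. Differentiating position $(i,j)$ of (5) gives

$$U'_{ij}+\lambda_jK_{ij}+m_{ij}(V'_{ij}-K_{ij})=0.$$

Also $U_{ij}+\lambda_iV_{ij}=(\lambda_j-\lambda_i)K_{ij}$. Now use (6). □

**Theorem 3.2** *Consider an invariant direction whose coefficients, at vectors with distinct entries, are $C^1$ and satisfy $\min(\lambda_i,\lambda_j)<m_{ij}<\max(\lambda_i,\lambda_j)$ for $i\ne j$. This includes the HKM, NT and dual HKM directions. Suppose (1) has a strictly complementary solution with $X^*\ne0$ and $Y^*\ne0$.*

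*Then almost every interior feasible point starts a unique path, whose distance to the solution set is not $O(\mu)$. In particular, $z'(\mu)$ is unbounded as $\mu\to0$.*

*Proof* Work in an ordered frame of any interior feasible point $z$. The implicit function theorem gives a feasible solution of $X=\Phi_w(Y)$ for every $w$ near $\lambda(z)$, so simple feasible points exist. The discriminant of the characteristic polynomial of $XY$ is therefore a nonzero polynomial on $z^*+\mathcal M$. Hence almost every interior feasible point is simple.

At simple points $\Delta$ is $C^1$. Along (4) we have $\dot\lambda_i=\dot X_{ii}+\lambda_i\dot Y_{ii}=\lambda_i$, so $\lambda(z(\mu))=\mu\lambda(z(1))$; compare [18, Theorem 2.2]. By compactness, each simple starting point has a unique path on $(0,1]$.

Let $\mathrm{div}(z,t)$ be the divergence of $D(\cdot,t)$ on $z^*+\mathcal M_t$. It is continuous on $\mathcal Z$. For $t\ne0$ it equals the divergence of $\Delta$ at $\Sigma_t^{-1}z$. Put $\rho=\dim\mathcal M^1+\dim\mathcal M^2$. We claim that

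$$\mathrm{div}>-\rho\quad\text{on }\mathcal Z_0. \tag{14}$$

By Lemma 3.2, the directions in $\mathcal M^0\oplus\mathcal M^2$ contribute $-\dim\mathcal M^2$. On $\mathcal M^1$ use the coordinates $U_{ij}+m_{ij}V_{ij}$, with $i\in\mathcal B$ and $j\in\mathcal N$. Let $(U,V)$ be the basis vector of the coordinate $(i,j)$. Monotonicity gives $V_{ij}\ge m_{ij}V_{ij}^2$, so $\sigma=m_{ij}V_{ij}$ lies in $[0,1]$. By (13), this coordinate contributes

$$-\big[(1-\sigma)\theta_{ij}+\sigma\,\theta_{ij}\lambda_i/m_{ij}\big].$$

This exceeds $-1$, because $\theta_{ij}<1$ and, by (6), $\theta_{ij}\lambda_i<m_{ij}$. Since $\mathcal M^1\ne0$, (14) follows.

Let $\mathcal A_C$ be the set of simple starting points whose paths satisfy $\|z(\mu)\|\le C$ and $\|z^{(1)}(\mu)+z^{(2)}(\mu)\|\le C\mu$ on $(0,1]$. By the rank statement in Lemma 3.1, the image of $\mathcal A_C$ under $z(1)\mapsto z(\mu)$ has volume $O(\mu^\rho)$. By Liouville's formula this volume is $\int_{\mathcal A_C}J_\mu$, where

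$$J_\mu=\exp\int_\mu^1\mathrm{div}\big(\Sigma_{\sqrt s}\,z(s),\sqrt s\big)\frac{ds}s .$$

For a starting point in $\mathcal A_C$, the rescaled path stays in a compact subset of $\mathcal Z$ and has $e\to0$. So (14) gives $\mu^{-\rho}J_\mu\to\infty$. By Fatou's lemma, $\mathcal A_C$ is a null set.

By Lemma 3.1(b), every path with a simple starting point that stays within $O(\mu)$ of the solution set starts in $\mathcal A_C$ for some integer $C$. This proves the first claim. A path with bounded derivative converges to a solution at the rate $O(\mu)$, which proves the second. □

## 4 Superlinear convergence without centering

We now follow the paths by Euler steps. Each step may change the normalized eigenvalues by a prescribed tolerance, and the change is never corrected. Affine scaling in slowly expanding neighborhoods has been used for LCP; see [14].

At a simple point define, in any frame,

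$$\chi(z)=\sum_{i\ne j}|\Delta X_{ij}\Delta Y_{ij}|=\sum_{i\ne j}m_{ij}\Delta Y_{ij}^2,\qquad(\Delta X,\Delta Y)=\Delta(z).$$

This quantity does not depend on the frame, and it is unchanged when the roles of $X$ and $Y$ are interchanged.

Let $z_0$ be a simple interior feasible point and $w^0=\lambda(z_0)$. Positive tolerances $\eta_k$ are *admissible* if

$$\sum_{k\ge0}\eta_k<\frac12\min_{1\le i\le n}(w_i^0-w_{i+1}^0),\qquad \inf_k\,(k+1)^\nu\eta_k>0\ \text{ for some }\nu\in(1,2).$$

**Algorithm 4.1** Put $\mu_0=1$. For $k=0,1,\dots$, let $w^k=\lambda(z_k)/\mu_k$ and

$$h_k(\alpha)=\max\left\{\Big\|\frac{\lambda(z_k+\alpha\Delta(z_k))}{(1-\alpha)\mu_k}-w^k\Big\|_\infty,\ \ \frac{\alpha^2}{1-\alpha}\Big(\frac{\chi(z_k)}{\mu_k}+\mu_k\Big)\right\}.$$

Let $\alpha_k$ be the least $\alpha>0$ with $h_k(\alpha)=\eta_k$. Set $z_{k+1}=z_k+\alpha_k\Delta(z_k)$ and $\mu_{k+1}=(1-\alpha_k)\mu_k$.

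The algorithm is well defined for every invariant direction. By induction, the $w^k$ stay in a compact subset of $\mathcal C$ and $w_n^k>\eta_k$. Hence $h_k$ reaches $\eta_k$ before $\alpha$ reaches $1$ and before the trial point leaves the interior. The vectors $w^k$ converge, and $X_k\bullet Y_k\asymp\mu_k$.

Each step moves the iterate to a different path, and the derivatives of the paths are not bounded uniformly in the starting point. Theorem 3.1 therefore does not by itself give a convergence rate. We use a function that is almost monotone along the rescaled iterates.

Take the min direction and the setting of Lemma 3.2. Call a function on $\mathcal Z$ even or odd according to its behavior under the involution. Taylor's formula in the odd coordinates gives the following *parity estimates* for smooth functions, uniformly on compact subsets of $\mathcal Z$:

- an odd function is $O(e)$;
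- an even function that vanishes on $\mathcal Z_0$ is $O(e^2)$;
- an odd function whose differential vanishes on $\mathcal Z_0$ is $O(e^3)$.

Define

$$d=D+\tfrac12z^{(1)}+z^{(2)},\qquad \psi(z)=X_{\mathcal{NN}}\bullet Y_{\mathcal{NN}}-X_{\mathcal{BB}}\bullet Y_{\mathcal{BB}},\qquad \Gamma=\psi'(z)d.$$

Here $d$ is the velocity of a rescaled path with respect to $-\log\mu$. By (12) and Lemma 3.2,

$$d^{(0)},\,d^{(2)}=O(e^2),\qquad D^{(1)}=O(e). \tag{15}$$

Let $\tilde\chi(z,t)$ be defined as $\chi$ is, with $D$ in place of $\Delta$. Then $\tilde\chi(\Sigma_tz,t)=\chi(z)/t^2$.

**Lemma 4.1** *For the min direction, on each compact subset of $\mathcal Z$,*

$$\Gamma\ge ce^2-Ct^2\qquad\text{and}\qquad\tilde\chi+t^2\asymp e^2.$$

*Proof* First let $t=0$. Then $z^{(1)}$, $z^{(2)}$ and $d$ all lie in $\mathcal M_0$. Put

$$\hat X=\tfrac12(EX+XE),\qquad\hat Y=\tfrac12(EY+YE),\qquad r=\hat X-\mathcal H_z\hat Y.$$

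We have $d=(D_X+\hat X,\ D_Y+Y-\hat Y)$. Since $\mathcal H_zY=X$, it follows that $d_X+\mathcal H_zd_Y=r$.

Let $G$ be an ordered frame and $F=G^{-1}EG$, so that $F^2=F$. In this frame $\hat X=\frac12(F\Lambda+\Lambda F^T)$ and $\hat Y=\frac12(F+F^T)$. For $i>j$ we have $m_{ij}=\lambda_i$. Therefore

$$r_{ii}=0,\qquad r_{ij}=\tfrac12(\lambda_j-\lambda_i)F_{ij}\quad(i>j). \tag{16}$$

In particular, $d_X\bullet Y+X\bullet d_Y=r\bullet Y=0$. Since $\psi=2\,\mathrm{Tr}(EXY)-X\bullet Y$, we obtain

$$\tfrac12\Gamma=d_X\bullet\hat Y+d_Y\bullet\hat X=r\bullet\hat Y+r\bullet d_Y=r\bullet D_Y. \tag{17}$$

We use monotonicity twice. Applied to $d$, it gives

$$r\bullet d_Y=d_X\bullet d_Y+d_Y\bullet\mathcal H_zd_Y\ge0.$$

Applied to $z^{(1)}$, it gives

$$\begin{aligned}0\le\mathrm{Tr}\big(EX(I-E)Y\big)&=\mathrm{Tr}(F^2\Lambda)-\mathrm{Tr}(F\Lambda F^T)\\&=\sum_{i>j}\Big[(\lambda_j-\lambda_i)(F_{ij}F_{ji}-F_{ij}^2)-\lambda_i(F_{ij}-F_{ji})^2\Big].\end{aligned}$$

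Combining these with (16) and (17), we get

$$\Gamma\ge\sum_{i>j}(\lambda_j-\lambda_i)(F_{ij}^2+F_{ij}F_{ji})\ge\sum_{i>j}\Big[2(\lambda_j-\lambda_i)F_{ij}^2+\lambda_i(F_{ij}-F_{ji})^2\Big].$$

Thus $\Gamma\ge cf^2$, where $f$ is the norm of the off-diagonal part of $F$. By (16) and the last expression in (17), also $\Gamma\le Cf\sqrt{\tilde\chi}$. Hence $\tilde\chi\ge cf^2$. Finally, the identities

$$EX-XE=G(F\Lambda-\Lambda F^T)G^T,\qquad YE-EY=G^{-T}(F-F^T)G^{-1}$$

show that $\|z^{(1)}\|\le Cf$. So at $t=0$, both $\Gamma$ and $\tilde\chi$ are at least $c\|v^{(1)}\|^2$.

Both functions are even, so their $t$-derivatives are odd and hence $O(e)$. For small $|t|$, both are therefore at least $c\|v^{(1)}\|^2-C|t|e$, and thus at least $ce^2-Ct^2$ after changing the constants. For the remaining $t$, this holds after enlarging $C$.

Since $\tilde\chi\ge0$, we get $e^2=O(\tilde\chi+t^2)$. The reverse bound holds because $\tilde\chi$ is even and vanishes on $\mathcal Z_0$. □

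**Theorem 4.1** *Run Algorithm 4.1 with the min or max direction, from a simple interior feasible point and with admissible tolerances.*

(a) *There is $c>0$, depending only on an upper bound for $w_1^0$ and a positive lower bound for $w_n^0$, such that*

$$\mu_k\le\exp\Big(-\frac c{\sqrt n}\sum_{j<k}\sqrt{\eta_j}\Big).$$

(b) *If (1) has a strictly complementary solution, then $z_k$ converges to such a solution, its distance to the solution set is $O(\mu_k)$, and*

$$\mu_{k+1}=O(\mu_k^2/\eta_k).$$

*In particular, $\mu_{k+1}=O(\mu_k^{2-\varepsilon})$ for every $\varepsilon>0$.*

*Proof* The algorithm is unchanged by interchanging the roles of $X$ and $Y$, so we take the min direction.

(a) The entries of $w^k$ lie in $[w_n^0/2,\,2w_1^0]$, and the constants in this part depend only on these bounds. Work in an ordered frame of $z_k$. Square (5), divide by $m_{ij}$, sum, and use monotonicity:

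$$\sum_{i,j}\big(\Delta X_{ij}^2/m_{ij}+m_{ij}\Delta Y_{ij}^2\big)\le\mathrm{Tr}\,\Lambda .$$

Hence $\|\Delta X\|=O(\sqrt n\,\mu_k)$, $\|\Delta Y\|=O(\sqrt n)$ and $\chi=O(n\mu_k)$.

For $\alpha\le c/\sqrt n$, write $I+\alpha\Delta Y=R^TR$ with $R$ upper triangular. The operator norms of $R$ and $R^{-1}$ are bounded. By (5), the matrix $U=\Delta X+\Lambda\Delta Y+\Lambda$ is strictly upper triangular, and

$$R(\Lambda+\alpha\Delta X)R^T=R\big[(1-\alpha)\Lambda+\alpha U\big]R^{-1}+\alpha^2R\,\Delta X\Delta Y R^{-1}.$$

The left side is symmetric, and its eigenvalues are $\lambda(z_k+\alpha\Delta(z_k))$. The first term on the right is upper triangular with diagonal $(1-\alpha)\Lambda$. Comparing lower triangles shows that the left side is within $O(\alpha^2n\mu_k)$ of $(1-\alpha)\Lambda$.

Weyl's inequality now gives $h_k(\alpha)=O(\alpha^2n)$. Since $\eta_k\le w_1^0$, we conclude that $\alpha_k\ge c\sqrt{\eta_k/n}$. This proves (a), and shows that $\sum\alpha_k=\infty$.

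(b) Put $t_k=\sqrt{\mu_k}$, $\tau_k=\sqrt{1-\alpha_k}$ and $\tilde z_k=\Sigma_{t_k}z_k$. By Lemma 3.1(b), the points $(\tilde z_k,t_k)$ lie in a compact subset of $\mathcal Z$. A subscript $k$ denotes evaluation at these points. The trial point, rescaled with the parameter $t_k\sqrt{1-\alpha}$, has the three parts

$$\tilde z_k^{(0)}+\alpha d_k^{(0)},\qquad \frac{\tilde z_k^{(1)}+\alpha D_k^{(1)}}{\sqrt{1-\alpha}},\qquad \tilde z_k^{(2)}+\frac\alpha{1-\alpha}d_k^{(2)}. \tag{18}$$

*Step 1: the rescaled iterates converge to a point of $\mathcal Z_0$.* The step rule and Lemma 4.1 give $\alpha_k^2e_k^2/(1-\alpha_k)=O(\eta_k)$. The function $\psi$ is bilinear in $(z^{(0)},z^{(2)})$, and $\alpha/(1-\alpha)=\alpha+\alpha^2/(1-\alpha)$. So (15), (18) and Lemma 4.1 give

$$\psi_{k+1}-\psi_k=\alpha_k\Gamma_k+O(\eta_k)\ge c\alpha_ke_k^2-C\alpha_k\mu_k-C\eta_k .$$

The sequence $\psi_k$ is bounded and $\sum\alpha_k\mu_k\le1$. Hence $\sum\alpha_ke_k^2<\infty$, and

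$$\sum_k\epsilon_k<\infty,\qquad\text{where }\ \epsilon_k=\frac{\alpha_ke_k^2}{1-\alpha_k}.$$

By (15) and (18), the block diagonal part of $\tilde z_k$ changes by $O(\epsilon_k)$ in one step, so it converges. The same formulas give $e_{k+1}\le(1+C\alpha_k)e_k/\tau_k$, and therefore $e_{k+1}^2\le e_k^2+C\epsilon_k$. Since $\sum\alpha_k=\infty$, we have $\liminf e_k=0$. Together these imply $e_k\to0$.

Thus $(\tilde z_k,t_k)\to(\bar z,0)\in\mathcal Z_0$, and $z_k$ converges to the strictly complementary solution $\bar z^{(0)}$.

*Step 2: $e_k=O(t_k)$.* For $z$ near $\bar z$, choose a block diagonal frame of $z^{(0)}+z^{(2)}$ that depends smoothly on this pair. Using that frame and its eigenvalues, define

$$\Omega_z(U,V)=(U_{ij}+m_{ij}V_{ij})_{i\in\mathcal B,\,j\in\mathcal N},\qquad\omega=\Omega_zz^{(1)}.$$

The map $\Omega_z$ is injective on $\mathcal M^1$, so $e\asymp\|\omega\|+|t|$.

For the min direction, $\theta_{ij}=1$ and $m_{ij}=\lambda_i$ when $\lambda_i<\lambda_j$, and $\theta_{ij}=0$ otherwise. Let $\Pi$ be the coordinate projector onto the positions with $\theta_{ij}=1$. It is constant near $\bar z$. By (13), the odd function $\Omega_zD^{(1)}+\Pi\omega$ has zero differential on $\mathcal Z_0$, so it is $O(e^3)$.

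Also $\Omega_{k+1}-\Omega_k=O(\epsilon_k)$ and $\alpha_ke_k^3/\tau_k=\epsilon_k\tau_ke_k$. Therefore (18) yields, for large $k$,

$$\omega_{k+1}=\tau_k\Pi\omega_k+\tau_k^{-1}(I-\Pi)\omega_k+O\big(\epsilon_k(\tau_ke_k+e_{k+1})\big).$$

Put $p_k=t_k+\|\Pi\omega_k\|$, $u_k=\|(I-\Pi)\omega_k\|$ and $s_k=p_k+u_k\asymp e_k$. With the summable sequence $\delta_k=C\epsilon_k$, we have

$$p_{k+1}\le\tau_kp_k+\delta_k(\tau_ks_k+s_{k+1}),\qquad u_k\le u_{k+1}+\delta_k(s_k+s_{k+1}). \tag{19}$$

Take $k$ so large that $\sum_{j\ge k}\delta_j\le1/8$, and let $\bar s=\sup_{j\ge k}s_j$. Sum the first inequality forward from $k$. Sum the second to infinity, using $u_j\to0$. For all $j\ge k$ this gives

$$p_j\le p_k+\bar s/4,\qquad u_j\le\bar s/4.$$

Hence $s_k\le\bar s\le2p_k$ for all large $k$. The first inequality in (19) now becomes

$$(1-2\delta_k)p_{k+1}\le(1+2\delta_k)\tau_kp_k.$$

Since $t_{k+1}=\tau_kt_k$, the ratio $p_k/t_k$ is bounded. So $e_k=O(t_k)$.

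It follows that $z_k^{(1)}$ and $z_k^{(2)}$ are $O(\mu_k)$. Thus $z_k$ is within $O(\mu_k)$ of the affine space $\{z\in z^*+\mathcal M:z^{(1)}=z^{(2)}=0\}$. Near $\bar z^{(0)}$ this space consists of solutions, which proves the distance bound.

*Step 3: the rate.* Put $\xi=\mu_k/(1-\alpha)$. By Step 2, the block diagonal part of (18) differs from that of $\tilde z_k$ by $O(\xi)$. The off-diagonal parts of both points are $O(\sqrt\xi)$.

The map $\lambda$ is smooth near $\bar z$ and invariant under $\Sigma_{-1}$, so the off-diagonal part affects it only to second order. Also $\tilde\chi_k+t_k^2=O(\mu_k)$. Hence there is $\xi_0>0$ such that $h_k(\alpha)\le C\xi$ whenever $k$ is large and $\xi\le\xi_0$.

At $\alpha=\alpha_k$ we therefore have $\xi\ge\min(\xi_0,\eta_k/C)$. This says that $1-\alpha_k=O(\mu_k/\eta_k)$, as claimed. Finally, (a) gives $\log(1/\mu_k)\ge ck^{1-\nu/2}$, whereas $1/\eta_k=O(k^\nu)$. So $1/\eta_k=O(\mu_k^{-\varepsilon})$ for every $\varepsilon>0$. □

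*Remark 4.1* For admissible tolerances $\eta_k=\eta(k+1)^{-\nu}$, part (a) shows that $\mu_k\le2^{-L}$ after $O\big(1+(nL^2/\eta)^{1/(2-\nu)}\big)$ iterations. The constant depends on $\nu$ and on the bounds in (a). Admissibility limits $\eta$ by the smallest gap between the initial eigenvalues.

**Theorem 4.2** *For every invariant direction other than the min and max directions, there are a simple starting point for $(\mathcal T)$ and admissible tolerances such that $\mu_{k+1}/\mu_k$ does not tend to zero in Algorithm 4.1.*

*Proof* We showed above that (11) characterizes the min and max directions. So there are $w\in\mathcal C$ and $i<j$ with $\theta_{ij}(w)\notin\{0,1\}$. Choose a positive $\delta<\frac12\min_l(w_l-w_{l+1})$ such that $\theta_{ij}$ avoids $0$ and $1$ on the closed $\ell_\infty$ ball of radius $\delta$ about $w$. Fix $\eta>0$ with $2\eta\sum_k(k+1)^{-3/2}\le\delta$. We will take each $\eta_k$ to be either $\eta(k+1)^{-3/2}$ or twice this number.

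Start at the point $\mu=1$ of a path from Proposition 3.1. We maintain two properties:

- the only nonzero off-diagonal entries of $X_k$ are $x_k=(X_k)_{12}=(X_k)_{21}\ne0$;
- its last $n-2$ diagonal entries are $\mu_kw_l$, $l\ne i,j$.

Since $\|w^k-w\|_\infty\le\delta$, the leading $2\times2$ block of $X_kY_k$ then has the eigenvalues $\mu_kw_i^k$ and $\mu_kw_j^k$. Thus $z_k$ lies, at parameter $\mu_k$, on a path of Proposition 3.1 with weights $w^k$ and a suitable $\kappa$. The step creates no new nonzero entries and multiplies the last $n-2$ diagonal entries by $1-\alpha_k$. Moreover,

$$y_{k+1}=(1-\alpha_k\beta_k)y_k,\qquad x_{k+1}=(1-\alpha_k\gamma_k)x_k .$$

The two choices of $\eta_k$ give different values of $\alpha_k$. Choose one with $\alpha_k\gamma_k\ne1$. This completes the induction.

Suppose that $\alpha_k\to1$. Since $y_k\asymp\mu_k$, we get $\beta_k\to1$. The numbers $\theta_{ij}(w^k)$ converge to some $\bar\theta\notin\{0,1\}$. By the first formula in (10), either $\bar\theta=1/2$, or $\zeta_k^2$ accumulates only at $0$ and $\infty$. In both cases the second formula shows that $\gamma_k$ accumulates only at $\bar\theta$ and $1-\bar\theta$.

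Neither of these equals $1$, so $\liminf|x_{k+1}/x_k|>0$. But $x_k^2<(X_k)_{22}=O(\mu_k)$, and $\mu_k$ tends to zero faster than any geometric sequence. This is a contradiction. □

## 5 Conclusions

Sim and Zhao proposed that the regularity of underlying paths should predict the local convergence of an IPM. Among invariant directions, and for Algorithm 4.1, the prediction is exact. Analyticity of all paths and superlinear convergence of all runs, on problems with a strictly complementary solution, select the same two directions. Both lie on the boundary of the commutative class, and neither is differentiable where eigenvalues of $XY$ coincide. No smooth choice of symmetrization therefore gives an invariant direction whose paths are all analytic.

The convergence theorem assumes a feasible starting point with distinct eigenvalues, and its superlinear part assumes strict complementarity. Its converse concerns a method without centering, so it is consistent with the results of [7,10,15]. We have not tested the two directions numerically. It remains open whether they offer an advantage in infeasible long-step methods.
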